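# Exact Bayesian Bootstrap of Nonparametric Survival Functions via Imputation and Pivoting

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that the Bayesian bootstrap of the nonparametric maximum likelihood estimate for univariate interval-censored data can be described and simulated exactly. For every data set, there is a random imputation such that bootstrapping the completed data reproduces the bootstrap distribution of the estimate. This distribution is therefore a finite mixture of Dirichlet distributions. Among independent, identically distributed positive weights with a finite mean, only exponential weights have this imputation property for all data sets. We then give an algorithm that generates the exponential weights and their maximum likelihood estimate together, using random spanning trees and simplex pivots. It solves no nonlinear equation and needs no convergence tolerance. In exact arithmetic, it takes an expected $O(n^2m^2)$ operations for $n$ observations with $m$ maximal intersection intervals.

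**Keywords:** Nonparametric maximum likelihood; interval censoring; Bayesian bootstrap; multiple imputation; spanning tree; exact simulation

## 1 Introduction

When subjects are examined only from time to time, their event times are known only up to intervals. The survival function is then usually estimated by the nonparametric maximum likelihood estimate (NPMLE) of Peto (1973) and Turnbull (1976), and its variability is often assessed by resampling. Wang and Taylor (2013) give the cost of resampling as one reason for their hierarchical constrained Newton method. They contrast the NPMLE with imputation, which replaces each interval by a point and is cheap, but distorts the estimate.

This contrast raises a question. Is there a way of imputing that gives exactly the same answer as resampling the NPMLE, and can it be carried out without computing any NPMLE by iteration? We study this for the Bayesian bootstrap (Rubin, 1981; Newton and Raftery, 1994), which maximizes the likelihood after giving the observations independent exponential weights.

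Exact results are available when the estimate has a closed form. The bootstrap distribution is Dirichlet for complete data (Rubin, 1981) and has independent beta hazards for right-censored data (Lo, 1993). For general interval censoring, each replicate is approximated iteratively, e.g., by the algorithms of Turnbull (1976), Wellner and Zhan (1997), Wang (2008), Wang and Taylor (2013) or Anderson-Bergman (2017). Some approximation is unavoidable if the weights are given, since five observations with unit weights can already have an irrational NPMLE. Multiple imputation has also been used as an approximation (Pan, 2000), and Cui and Walker (2023) propose a different, martingale-based bootstrap for mixtures. We know of no exact description of the weighted bootstrap for general interval censoring.

The answer to both parts of the question is yes. The imputation is made around a random spanning tree of the observations, and it is exact for every data set and sample size. To simulate it, we give up choosing the weights first. The observations are added in order of their left endpoints, and each addition changes the weights and the estimate together along a piecewise linear path. The final weights are exactly independent exponentials, and the final estimate is exactly their NPMLE.

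Several ingredients come from earlier work. Abrams and Kenyon (2017) study networks with prescribed edge energies, whose objective has the form of our log-likelihood. They compute a related Jacobian by varying potentials and flows separately. Zhou (2014) obtains the distribution of the lasso by a change of variables in its optimality conditions, as we do in Lemma 2. The idea that a random problem may be easier to generate together with its solution than to solve is that of Bach (1988), for factored integers.

Section 2 derives the joint distribution of a replicate and its dual variables. Section 3 constructs the imputation. The algorithm is described in Section 4 and analysed in Section 5. Section 6 works through two examples, and Section 7 concludes.

## 2 Bootstrapping a nonparametric survival function

### 2.1 Weighted maximum likelihood estimation

Let $O_1,\dots,O_n$ be the censoring intervals, which may be unbounded or single points. They are held fixed throughout. Let $I_1,\dots,I_m$ be the maximal intersection intervals, i.e., the minimal nonempty intersections of observations, from left to right. Set $\delta_{ij}=1$ if $I_j\subseteq O_i$ and $\delta_{ij}=0$ otherwise, and let $A=(\delta_{ij})$. Then $\delta_{ij}=1$ exactly when $a_i<j\le b_i$, for some integers $a_i<b_i$.

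Each $I_j$ is the intersection of the observations containing it, so one of these omits $I_{j+1}$ and one omits $I_{j-1}$. Hence
$$
\{a_1,\dots,a_n\}=\{0,\dots,m-1\},\qquad \{b_1,\dots,b_n\}=\{1,\dots,m\}. \tag{1}
$$

We regard observation $i$ as an arc from node $a_i$ to node $b_i$ in a network with nodes $0,\dots,m$. For $u\in\mathbb R^m$, write $f=Au$ and $|u|=\sum_j u_j$, and give node $j$ the potential $u_1+\dots+u_j$. Then $f_i$ is the increase in potential along arc $i$. By (1) the network is connected, so $A$ has rank $m$.

For weights $w\in(0,\infty)^n$, the NPMLE $\hat p(w)$ maximizes $\sum_i w_i\log (Ap)_i$ over probability vectors $p$. Equivalently, $\hat p(w)=u/|u|$, where $u$ is the unique maximizer of $\sum_i w_i\log f_i-|u|$ over $u\ge0$. With $y_i=w_i/f_i$ and $S=\{j:u_j>0\}$, the maximizer is characterized by
$$
u\ge0,\quad f>0,\quad y>0,\quad A^\top y\le \mathbf 1,\quad (A^\top y)_j=1\ \ (j\in S). \tag{2}
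$$
Call $(u,y)$ a *solved pair* if it satisfies (2). Solved pairs correspond one-to-one to weight vectors, through
$$
w_i=y_if_i,\qquad i=1,\dots,n, \tag{3}
$$
and they satisfy $|u|=y^\top f=|w|$.

When the $w_i$ are independent standard exponentials, we call $(u,y)$ a *bootstrap pair* and $\hat p=u/|u|$ a *replicate*.

### 2.2 Spanning trees

Let $A_S$ consist of the columns of $A$ in $S$, and $A_{TS}$ of its rows in $T$. Form the network $N_S$ by merging nodes $j-1$ and $j$ for every $j\notin S$. Passing from $u_S$ to potentials turns $A_S$ into the incidence matrix of $N_S$, with the column for node $0$ removed. Thus, for $|T|=|S|$, we have $\det A_{TS}=\pm1$ if $T$ is a spanning tree of $N_S$, and $\det A_{TS}=0$ otherwise. In the first case we call $(S,T)$ a *basis*.

For a basis and a vector $u$ that vanishes outside $S$,
$$
|u|=\sum_{i\in T}\eta_i f_i,\qquad \eta_T^\top=\mathbf 1^\top A_{TS}^{-1}. \tag{4}
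$$
Here $\eta_i$ is $1$, $-1$ or $0$ according as the path in $T$ from node $0$ to node $m$ uses arc $i$ forwards, backwards or not at all. We put $\eta_i=0$ for $i\notin T$.

Given a solved pair, let $c_i=y_i/f_i$, $C=\operatorname{diag}(c)$ and $M=A_S^\top CA_S$. By the Cauchy–Binet formula,
$$
\Pr(T\mid u,y)=\frac{\prod_{i\in T}c_i}{\det M} \tag{5}
$$
is a probability distribution on the spanning trees of $N_S$. The following lemma is a form of Kirchhoff's theorem (see Lyons and Peres, 2016, Chapter 4).

**Lemma 1** *Under (5), $\mathrm E(\eta_k\mid u,y)=y_k$ for every $k$.*

*Proof* Let $e_k$ be the $k$th unit vector. The Cauchy–Binet formula and (4) give
$$
\det\{A_S^\top C(A_S+e_k\mathbf 1^\top)\}=\sum_T(1+\eta_k)\prod_{i\in T}c_i .
$$
Since $Mu_S=A_S^\top y=\mathbf 1$, the left side equals
$$
(1+\mathbf 1^\top M^{-1}A_S^\top Ce_k)\det M=(1+f_kc_k)\det M=(1+y_k)\det M.\qquad\square
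$$

### 2.3 The distribution of a replicate

For a basis $(S,T)$, the equations $A_S^\top y=\mathbf 1$ determine $y_T$ from $y_{T^c}$. We may therefore use $(u_S,y_{T^c})$ as coordinates for the solved pairs with support $S$.

**Lemma 2** *Let $(u,y)$ be a bootstrap pair and draw $T$ from (5). Then $(S,T,u_S,y_{T^c})$ has density*
$$
e^{-|u|}\prod_{i\in T}y_i\prod_{i\notin T}f_i \tag{6}
$$
*on $\{u_S>0,\ y>0,\ A^\top y\le\mathbf 1\}$, with respect to counting measure on bases and Lebesgue measure on the coordinates.*

*Proof* Fix a basis. If some row of $A_S$ vanishes, no solved pair has support $S$ and (6) is zero. Otherwise, (3) maps the stated set bijectively onto the weights whose NPMLE has support $S$. Its derivative is
$$
\operatorname{diag}(f)\,[\,CA_S,\ B\,],\qquad B=\partial y/\partial y_{T^c}.
$$
Let $R$ be the matrix that selects the coordinates in $T^c$. Then $A_S^\top B=0$ and $RB=I$, so
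$$
\begin{pmatrix}A_S^\top\\ R\end{pmatrix}[\,CA_S,\ B\,]=\begin{pmatrix}M&0\\ *&I\end{pmatrix}.
$$
The first factor has determinant $\pm\det A_{TS}=\pm1$. The absolute Jacobian is therefore $\det M\prod_if_i$. Multiplying it by the density $e^{-|w|}=e^{-|u|}$ and by (5) gives (6). $\square$

## 3 A mixture of imputations

### 3.1 The imputation

An *imputation* is a vector $z$ with $I_{z_i}\subseteq O_i$ for every $i$. Its counts are $\nu_j=\#\{i:z_i=j\}$. Weighting the completed data by independent exponentials gives the distribution $\operatorname{Dirichlet}(\nu)$, in which coordinates with $\nu_j=0$ are zero.

Given a bootstrap pair and a tree drawn from (5), we impute as follows.

- Match the observations in $T$ one-to-one with the intervals in $S$, so that each observation contains its partner. Such a matching exists because $\det A_{TS}\ne0$. Fix one for each basis.
- Independently for each $i\notin T$, set $z_i=j$ with probability $\delta_{ij}u_j/f_i$.

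**Theorem 1** *For any interval-censored data set, the conditional distribution of the replicate $\hat p$ given $z$ is $\operatorname{Dirichlet}(\nu)$. Hence the Bayesian bootstrap of the NPMLE has the same distribution as the Bayesian bootstrap of the randomly imputed data. The distribution of $\nu$ is uniquely determined by this property, and its probabilities are rational.*

*Proof* The matching contributes exactly one to each count $\nu_j$, $j\in S$. Multiplying (6) by the imputation probabilities cancels every $f_i$ and leaves the joint density
$$
\prod_{i\in T}y_i\ \prod_{j\in S}u_j^{\nu_j-1}e^{-u_j}.
$$
The range of $u_S$ is the positive orthant, whatever the value of $y$. Given $(S,T,y,z)$, the $u_j$, $j\in S$, are therefore independent $\operatorname{Gamma}(\nu_j)$ variables. Thus $u/|u|$ is $\operatorname{Dirichlet}(\nu)$, a distribution that depends only on $z$.

Integrating gives, for each $z$ that the construction can produce from $(S,T)$,
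$$
\Pr(S,T,z)=\prod_{j\in S}(\nu_j-1)!\int\prod_{i\in T}y_i\,dy_{T^c}. \tag{7}
$$
The integrand is a polynomial with integer coefficients and the domain is a rational polytope, so (7) is rational. Finally, on each face of the simplex, the Dirichlet densities with $|\nu|=n$ are proportional to distinct monomials of the same degree. They are linearly independent, which proves uniqueness. $\square$

### 3.2 Variances and block masses

For a block $B\subseteq\{1,\dots,m\}$, let $\pi_B=\sum_{j\in B}\hat p_j$ and $\theta_B=\sum_{j\in B}\nu_j/n$. Values of the survival function are special cases of $\pi_B$. By Theorem 1,
$$
\mathrm E\,\pi_B=\mathrm E\,\theta_B,\qquad
\operatorname{var}\pi_B=\frac{\mathrm E\{\theta_B(1-\theta_B)\}}{n+1}+\operatorname{var}\theta_B .
$$
So the combining rules of Rubin (1987), with infinitely many imputations, hold here exactly.

Wang and Taylor (2013) arrange the intervals in a hierarchy of blocks, and their convergence proof requires the composite blocks to have mass at least some $\gamma>0$. At a replicate, this holds with high probability for an explicit $\gamma$.

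**Corollary 1** *For any data set and any integer $b\ge1$, with probability at least $1-me^{-b}$, every $b$ consecutive support intervals of the replicate have total mass greater than $b/(e^2n)$.*

*Proof* Condition on $z$. There are at most $m$ such runs, and each has a total count $K\ge b$. The mass of a run is $\operatorname{Beta}(K,n-K)$, or is $1$ if $K=n$. For $0<\gamma<1$, it is at most $\gamma$ with probability
$$
\Pr\{\operatorname{Bin}(n-1,\gamma)\ge K\}\le\binom{n-1}{b}\gamma^b\le(en\gamma/b)^b .
$$
Take $\gamma=b/(e^2n)$. $\square$

The unweighted NPMLE has no such bound. Consider current status data with $q+j$ events among $2(q+j)+1$ subjects at the $j$th inspection time, $j=1,\dots,b+1$. The observed proportions increase, so they are the NPMLE. For fixed $b$ and large $q$, the $b$ masses between the inspections total only $O(n^{-2})$.

### 3.3 Other weights

**Theorem 2** *Let the weights be independent and identically distributed, positive, and of finite mean. Suppose that, for every data set, $\hat p(w)$ is distributed as the weighted empirical distribution of some random imputation, with weights independent of the imputation. Then the weights are exponential.*

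*Proof* Let $G_k=w_1+\dots+w_k$, and let $L(a,b)$ be the distribution of $G_a/G_{a+b}$, which has mean $a/(a+b)$. Take adjacent intervals $I_1$ and $I_2$, observed $a$ and $b$ times, and one observation $I_1\cup I_2$. Then $\hat p_1$ has distribution $L(a,b)$, and the hypothesis gives
$$
L(a,b)=\lambda L(a+1,b)+(1-\lambda)L(a,b+1)
$$
for some $\lambda\in[0,1]$. Comparing means gives $\lambda=a/(a+b)$, the transition probability of Pólya's urn.

By iteration, $L(1,b)$ is the distribution of $G_{K_N}/G_N$ for every $N>b$. Here $K_N$ counts the first colour when an independent urn, started at $(1,b)$, holds $N$ balls. Now $K_N/N$ converges almost surely to a $\operatorname{Beta}(1,b)$ variable. By the law of large numbers, so does $G_{K_N}/G_N$. Thus $w_1/G_{b+1}$ is $\operatorname{Beta}(1,b)$. Multiplying by $b+1$ and letting $b\to\infty$ shows that $w_1/\mathrm Ew_1$ is standard exponential. $\square$

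## 4 The pivoting bootstrap

The imputation above starts from a bootstrap pair. We now generate such a pair without solving (2) for given weights.

### 4.1 A linear programming formulation

For $U,V\in[0,\infty)^n$ with $A^\top U\le\mathbf 1$, consider the linear program
$$
\min_u\ (\mathbf 1-A^\top U)^\top u,\qquad\text{s.t. } Au\ge V,\ u\ge0. \tag{8}
$$
It is feasible and bounded. A basis $(S,T)$ determines $u$ and $y$ by
$$
u_j=0\ (j\notin S),\quad f_i=V_i\ (i\in T),\quad y_i=U_i\ (i\notin T),\quad (A^\top y)_j=1\ (j\in S).
$$
Then $u$ and $y-U$ are its primal and dual basic solutions. The basis is optimal when
$$
u_j\ge0\ \ (j\in S),\qquad f_i\ge V_i\ \ (i\notin T), \tag{9}
$$
$$
y_i\ge U_i\ \ (i\in T),\qquad (A^\top y)_j\le1\ \ (j\notin S). \tag{10}
$$
For almost all $(U,V)$, the optimal basis is unique; see Appendix A.

Given a solved pair and a tree, draw independent uniforms $\xi_i$ on $(0,1)$ and set
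$$
(U_i,V_i)=\begin{cases}(\xi_iy_i,\ f_i),& i\in T,\\ (y_i,\ \xi_if_i),& i\notin T.\end{cases} \tag{11}
$$
By construction, $(S,T)$ is optimal for (8) and gives back the same $(u,y)$.

**Lemma 3** *If $(u,y)$ is a bootstrap pair and $T$ is drawn from (5), then $(U,V)$ has density $e^{-|u|}$ on*
$$
\Omega=\{U>0,\ V>0,\ A^\top U\le\mathbf 1\},
$$
*where $u$ is the solution of (8).*

*Proof* Changing variables from $\xi$ to $(U_T,V_{T^c})$ divides (6) by $\prod_{i\in T}y_i\prod_{i\notin T}f_i$. The change from $u_S$ to $V_T$ has unit Jacobian. So $(S,T,U,V)$ has density $e^{-|u|}$ on the part of $\Omega$ where $(S,T)$ is optimal. These parts partition $\Omega$ up to a null set. $\square$

### 4.2 Adding an observation

Sort the observations so that $a_1\le\dots\le a_n$. Let $m_k=a_k+1$, and let $A_k$ consist of the first $k$ rows and first $m_k$ columns of $A$. Its arcs run from $a_i$ to $\min(b_i,m_k)$.

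By (1), $m_1=1$, $m_k-m_{k-1}\in\{0,1\}$ and $A_n=A$. Each node $j$ with $1\le j<m_k$ is the head of an arc $i$ with $a_i<a_k$, so that $i<k$. Hence $A_k$ also satisfies (1), and all the results above apply to it. The purpose of the ordering is that *the newest arc $k$ always ends at the last node*.

To add observation $k$, we append $(U_k,V_k)=(0,g)$ to (11) and increase $g$ from zero. At $g=0$ the previous basis is optimal for $A_k$. The only point to check concerns a new column $m_k$. In the old rows it is dominated by column $m_k-1$, so it satisfies (10).

**Algorithm 1 (Pivoting bootstrap)** Draw independent standard exponentials $\varepsilon_1,\dots,\varepsilon_n$, and set $u=(\varepsilon_1)$ and $y=(1)$. For $k=2,\dots,n$, do the following.

Step 1: draw $T$ from (5), for the current pair and the matrix $A_{k-1}$.

Step 2: draw $(U,V)$ by (11), and set $h=|u|+\varepsilon_k$.

Step 3: pass to $A_k$, with $(U_k,V_k)=(0,g)$ and $g=0$.

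Step 4: increase $g$, making a dual simplex pivot whenever an inequality in (9) is about to fail. Stop when $|u|=h$.

Step 5: keep the pair $(u,y)$ given by the current basis.

At the end, return $w_i=y_if_i$, $i=1,\dots,n$, and $\hat p=u/|u|$.

Step 4 is the usual parametric simplex method (Bertsimas and Tsitsiklis, 1997). Between pivots, $y$ is constant and $u$ is linear in $g$, so the next pivot or the stopping point is found by taking a minimum.

## 5 Analysis of the algorithm: a change of variables approach

In this section $k$ is the current stage, $U$ and $V$ denote the first $k-1$ coordinates, and $u(g)$ is the solution of (8) for $A_k$. The first lemma shows where the ordering is needed.

**Lemma 4** *For almost every $(U,V)$, Step 4 is well defined and finite. The function $g\mapsto|u(g)|$ is continuous, unbounded and piecewise linear. Its slope in a basis is $\eta_k\in\{0,1\}$.*

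*Proof* By Appendix A, the path $u(g)$ is unique and continuous, with finitely many pieces separated by single pivots. It is unbounded because $|u(g)|\ge g$. By (4), the slope is $\eta_k$. A tree path from node $0$ to the last node visits that node only at its end. It therefore cannot use arc $k$ backwards, and $\eta_k\ne-1$. $\square$

**Theorem 3** *For any interval-censored data set, Algorithm 1 terminates almost surely. The returned $w_1,\dots,w_n$ are independent standard exponentials, and the returned $\hat p$ is exactly $\hat p(w)$.*

*Proof* We show by induction that stage $k$ ends with a bootstrap pair for $A_k$. This is clear for $k=1$.

At stage $k$, Lemma 3 shows that $(U,V)$ has density $e^{-|u(0)|}$ on the set $\Omega$ for $A_{k-1}$. By Lemma 4, the conditional probability of continuing beyond $g$ is $e^{-|u(g)|+|u(0)|}$. At stopping, $(U,V,g)$ therefore has density
$$
\eta_k\,e^{-|u|} \tag{12}
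$$
on the region where a given basis $(S,T)$ of $A_k$ is optimal. This vanishes unless $k\in T$.

For $k\in T$, change coordinates from $(V_{T\setminus k},g)$ to $u_S$, which has unit Jacobian, and recall that $U_{T^c}=y_{T^c}$. Up to a null set, (9) and (10) describe the region as
$$
u_S>0,\quad y>0,\quad A_k^\top y\le\mathbf 1,
$$
$$
0<U_i<y_i\ \ (i\in T\setminus k),\qquad 0<V_i<f_i\ \ (i\notin T).
$$
These conditions already imply $(U,V)\in\Omega$. Integrating (12) over $U_{T\setminus k}$ and $V_{T^c}$ gives
$$
\eta_k\,e^{-|u|}\prod_{i\in T\setminus k}y_i\prod_{i\notin T}f_i ,
$$
which is $\eta_k/y_k$ times the density (6) for $A_k$.

Thus, for any bounded measurable function $\psi$, the mean of $\psi(u,y)$ at the end of the stage is $\mathrm E\{\psi(u,y)\eta_k/y_k\}$, computed under Lemma 2. By Lemma 1, this equals $\mathrm E\,\psi(u,y)$. The induction is complete, and the correspondence (3) gives the theorem. $\square$

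The same densities bound the number of pivots.

**Theorem 4** *The expected number of pivots in Algorithm 1 is at most*
$$
n+\frac m2\sum_{i,j}\delta_{ij}\ \le\ n+\frac{nm^2}{2}.
$$
*The expected number of arithmetic operations, comparisons and random variates is $O(n^2m^2)$.*

*Proof* Consider stage $k$, and let $g_0$ and $g_1$ be the values of $f_k=u_{m_k}$ at its start and end. The first pivot occurs at $g=g_0$. Every later basis has $k\in T$. Indeed, an optimal basis with $k\notin T$ is also optimal at $g=0$, so its solution is $u(0)$, which is infeasible for $g>g_0$.

Fix a basis with $k\in T$. Let $v$ be the volume of the set of $U>0$ satisfying (10), and let $Q(u)=\prod_{i\notin T}f_i$. As in the preceding proof, the expected length of the range of $g$ traversed in this basis is
$$
t(S,T)=v\int_{u_S>0}e^{-|u|}Q\,du_S .
$$

Write $\dot u$ and $\dot f$ for derivatives with respect to $g$, and $x^-=\max(-x,0)$. The basis can be left in two ways.

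First, $f_i$ may fall to $V_i$ for some $i\notin T$. Parametrize the values of $V$ for which this happens by the exit point $u_S$ and the coordinates $V_l$, $l\notin T\cup\{i\}$. The Jacobian is $|\dot f_i|$. The density of $(U,V)$, multiplied by the probability of not yet having stopped, is $e^{-|u|}$. So this exit has probability
$$
v\,\dot f_i^-\int_{u_S>0}e^{-|u|}\prod_{l\notin T\cup\{i\}}f_l\,du_S .
$$

Second, $u_j$ may fall to zero for some $j\in S$. Parametrize by $u_{S\setminus j}$ and $V_{T^c}$. The Jacobian is $|\det A_{T\setminus k,S\setminus j}|=|\dot u_j|$, so this exit has probability at most
$$
v\,\dot u_j^-\int_{u_j=0}e^{-|u|}Q\,du_{S\setminus j}.
$$

Since $\dot f_i^-\le\sum_j\delta_{ij}\dot u_j^-$, the sum of all these probabilities is at most
$$
v\sum_{j\in S}\dot u_j^-\left\{\int_{u_S>0}e^{-|u|}\frac{\partial Q}{\partial u_j}\,du_S+\int_{u_j=0}e^{-|u|}Q\,du_{S\setminus j}\right\}
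=t(S,T)\sum_{j\in S}\dot u_j^- ,
$$
where the equality is integration by parts.

As $g$ increases, the component of $T\setminus k$ containing node $0$ keeps its potentials, and the other component moves at unit speed. The nonzero $\dot u_j$ are therefore $\pm1$ with alternating signs, the last being $\dot u_{m_k}=1$. Hence $\sum_j\dot u_j^-\le m/2$. Summing over bases, stage $k$ uses at most $1+(m/2)\,\mathrm E(g_1-g_0)$ pivots in expectation.

Over the stages with $m_k=j$, the differences $g_1-g_0$ telescope. Their sum is at most the value of $u_j$ after the last such stage. At that point, (2) and (3) give
$$
u_j=\sum_i\delta_{ij}y_iu_j\le\sum_i\delta_{ij}w_i ,
$$
whose expectation is at most $\sum_i\delta_{ij}$ by the induction in Theorem 3. Summing over $j$ proves the pivot bound.

A pivot takes $O(n)$ operations, since its linear systems are solved by traversing a tree and products with $A_k$ are formed by cumulative sums. A tree can be drawn from (5) in $O(nm^2)$ operations, by deciding the arcs in turn with their conditional probabilities and making a rank-one update of $M^{-1}$ each time (cf. Kulkarni, 1990). Both contributions total $O(n^2m^2)$. $\square$

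One further tree then gives an exact draw of the imputation in Theorem 1.

## 6 Examples

**Example 1** Take the five observations $I_1$, $I_1\cup I_2$, $I_2$, $I_2\cup I_3$ and $I_3$. The unweighted NPMLE has $\hat p_2=1/\sqrt5$, so it cannot be obtained from the weights by finitely many arithmetic operations.

Every replicate has full support. The dual variables range over the triangle $y_2+y_3+y_4=1$, with $y_1=y_3+y_4$ and $y_5=y_2+y_3$. Table 1 lists the eight spanning trees.

| $T$ | $120\int\prod_{i\in T}y_i$ | $\prod_{i\notin T}f_i$ |
|---|---|---|
| 1, 3, 5 | 11 | $(u_1+u_2)(u_2+u_3)$ |
| 1, 4, 5 | 7 | $(u_1+u_2)u_2$ |
| 1, 2, 5 | 7 | $u_2(u_2+u_3)$ |
| 1, 3, 4 | 4 | $(u_1+u_2)u_3$ |
| 2, 3, 5 | 4 | $u_1(u_2+u_3)$ |
| 2, 4, 5 | 3 | $u_1u_2$ |
| 1, 2, 4 | 3 | $u_2u_3$ |
| 2, 3, 4 | 1 | $u_1u_3$ |

**Table 1** Terms of (6) for Example 1

By (7), the counts $(1,3,1)$, $(2,2,1)$, $(1,2,2)$ and $(2,1,2)$ have probabilities $10/24$, $5/24$, $5/24$ and $4/24$. The replicate has density
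$$
5p_2+4p_1p_3
$$
on the simplex. This differs from the posterior under the improper prior $1/(p_1p_2p_3)$, which is proportional to $p_2+p_1p_3$.

**Example 2** We follow Algorithm 1 on the first three of these observations. After stage 2, there is a single mass $H=\varepsilon_1+\varepsilon_2$. Independently of $H$, the value $y_1=1-y_2$ is uniform. Stage 3 has two cases.

- With probability $y_1$, the tree is $\{1\}$, and the result is $u=(H,\varepsilon_3)$.
- With probability $y_2$, the tree is $\{2\}$. Mass moves from $I_1$ to $I_2$ until $u_1=\xi_1H$, and after a pivot the result is $u=(\xi_1H,\ (1-\xi_1)H+\varepsilon_3)$.

The cases are equally likely and give $\operatorname{Beta}(2,1)$ and $\operatorname{Beta}(1,2)$ distributions for $\hat p_1$. Their mixture is uniform, in agreement with the closed form $\hat p_1=w_1/(w_1+w_3)$.

## 7 Concluding remarks

For the Bayesian bootstrap, imputation and maximum likelihood can be made to agree exactly, and both can be simulated by a finite algorithm. The results concern the bootstrap distribution for fixed data. They do not establish frequentist coverage, which can fail for resampling in cube-root problems (Kosorok, 2008).

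Algorithm 1 does not compute the NPMLE for prescribed weights. We have not tested it numerically and do not claim that it is faster than the hierarchical constrained Newton method. Its worst-case expected cost is about $n$ times the cost that Wang and Taylor (2013) report for one full-dimensional constrained Newton iteration. Reusing the spanning tree between stages is a natural way to try to reduce this.

The Dirichlet representation extends to any nonnegative likelihood matrix with nonzero rows and full column rank, including such matrices from multivariate censoring. One only inserts the factor $(\det A_{TS})^2$ in (5) and carries it through the proofs of Lemma 2 and Theorem 1. The algorithm, however, depends on the ordering through Lemma 4, and its multivariate extension remains open.

## A Nondegeneracy of the linear programs

Consider $A_k$, for any $k$. We use the following fact:
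$$
f_i=0\ \ (i<k)\quad\text{and}\quad|u|=0\qquad\text{imply}\qquad u=0. \tag{13}
$$
Indeed, each of the nodes $1,\dots,m_k-1$ is the head of an arc $i<k$, so their potentials vanish in turn. The last potential is $|u|$.

Fix a basis and set $U_k=0$. The slacks in (10) are affine functions of $U_1,\dots,U_{k-1}$, and none is identically zero:

- For $i\in T\setminus k$, the slack $y_i-U_i$ has coefficient $-1$ on $U_i$.
- If $k\in T$ and $y_k$ vanished identically on $\{A_S^\top y=\mathbf 1\}$, then $e_k=A_Su_S$ for some $u_S$ with sum zero. This contradicts (13).
- If the slack of a column $j\notin S$ vanished identically, then in rows $i<k$ this column would be a combination of the columns in $S$, with coefficients summing to one. This also contradicts (13).

Thus, for almost every $U$, no inequality in (10) is an equality for any basis. The same follows when $U_k$ is free. The primal solution of (8) is then unique for every $V$, and is continuous and piecewise linear in $V$.

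The $k$ slacks in (9) are linearly independent linear forms in $V_1,\dots,V_k$, because $A_{TS}$ is invertible and each $V_i$ with $i\notin T$ occurs in only one of them. So for almost every $(V_1,\dots,V_{k-1})$, no two vanish at the same value of $g=V_k$, and none vanishes for all $g$. When all inequalities in (9) and (10) are strict, the optimal basis is unique.

At a breakpoint, exactly one primal slack reaches zero. A dual simplex pivot exists because (8) stays feasible, and it is unique because a tie would give an equality in (10). The pivot leaves $u$ unchanged, and the entering variable increases from zero with $g$. The new basis is therefore optimal on an interval to the right of the breakpoint. Each basis is optimal on a single interval of $g$, so there are finitely many pivots.
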